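# Limits of Parameter Shuffling in Semi-Discrete Optimal Transport with Storage Fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansil's algorithm for semi-discrete optimal transport with a storage fee $F$ alternates damped Newton steps with a routine that enlarges small Laguerre cells. We study it for convex fees whose conjugate $F^*$ is $C^2$ with partial derivatives bounded away from zero. It is known to converge linearly when $D^2F^*$ is diagonally dominant. We prove a converse. If diagonal dominance fails at one point, then after two warehouses with prescribed loads are added, the algorithm fails on some planar problem with quadratic cost and smooth positive density, from an open set of initial guesses. Without added warehouses this converse is false. We also show that, up to a factor, $\ell^1$ is the only norm on residuals that guarantees convergence when used in the line search. Finally, we give a separable fee on three warehouses for which reaching a fixed accuracy takes $\Theta(1/\varepsilon)$ iterations, where $\varepsilon$ is the cell size tolerance.

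## 1. Introduction

### 1.1. Semi-discrete optimal transport with storage fees

Goods distributed according to an absolutely continuous probability measure $\mu$ on a compact set $X\subset\mathbb R^n$ are to be shipped to warehouses $Y=\{y_1,\dots,y_N\}$. Shipping from $x$ to $y_i$ costs $c(x,y_i)$. Holding the loads $\lambda=(\lambda^1,\dots,\lambda^N)$ costs $F(\lambda)$, where $F$ is convex. One minimizes
$$\int_X c(x,T(x))\,d\mu+F(\lambda),\qquad \lambda^i=\mu(T^{-1}(y_i)),$$
over maps $T:X\to Y$. By [BK1], the dual problem is to maximize the concave function
$$\Phi(\psi)=\int_X\min_i\big(c(x,y_i)+\psi^i\big)\,d\mu-F^*(\psi),\qquad\psi\in\mathbb R^N .$$

Newton's method for $\Phi$ needs every Laguerre cell to have positive mass. Bansil [B] maintains this by *parameter shuffling*: before each Newton step, the prices $\psi^i$ of the small cells are lowered one at a time. He proves global linear convergence when $D^2F^*$ is diagonally dominant, and verifies this condition for fees that *split* as $\sum_i f_i(\lambda^i)$. We ask how far this theorem can be extended.

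### 1.2. Informal Overview of Results

Our main theorem concerns the hypothesis on the fee. Suppose that $F^*$ is $C^2$ with partial derivatives bounded away from zero. We show that diagonal dominance is necessary and sufficient for convergence on all data, once one is allowed to add warehouses with prescribed loads. Two added warehouses turn any violation, however slight, into a run that oscillates forever.

Without diagonal dominance a shuffle can raise the error, but this alone does not prevent convergence. Indeed, we exhibit a fee that violates the condition and for which the algorithm always converges when no warehouses are added. To obtain a cycle, the prices must return to their starting values without giving up more error than the shuffle created.

We let later shuffles make the return trip. Lowering one price by $s$, and then all the others by $s$, restores the price differences. Meanwhile the two added warehouses absorb the Newton steps. Their cells confine the original cells to a horizontal band, and each Newton step moves this band between two positions while barely lowering the error. One position triggers the first shuffle, and the other triggers the rest.

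Two further theorems concern the line search and the rate. With three or more warehouses, any norm on residuals that is not a multiple of $\ell^1$ produces a periodic orbit, already for classical optimal transport. The linear rate in [B] degenerates proportionally to the cell size tolerance $\varepsilon$, and we show that this dependence is sharp. In our example, regularizing the fee as in [B] to accuracy $\xi$ and then running the algorithm takes at least a constant times $1/\xi$ iterations.

These results concern this algorithm. They do not rule out other methods, for instance ones whose line search monitors $\Phi$. The two cycling examples use specially constructed densities, while the slow example uses Lebesgue measure.

### 1.3. Literature Review

Splitting fees were introduced in [CJP], and general fees in [BK1]. The damped Newton method of [KMT] solves the classical problem, and [BK2] gives a Newton method for capacity constraints. More recently, [CNOP] treats semi-discrete variational problems by continuation in an entropic parameter.

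The closest work is [B], which contains the sufficiency half of our main theorem. We know of no earlier counterexample or iteration lower bound for its algorithm. The introduction of [B] states that damping without shuffling is not enough, and Theorem 2.7(c) supplies an example.

In this setting diagonal dominance is the gross substitutes condition of economics. Equivalently, $F$ is M-convex [MS]. The use of positive excess demand as a Lyapunov function under this condition goes back to McKenzie [McK], and Scarf [S] showed that price adjustment can cycle without it. The form of our main theorem is modeled on the maximal domain theorem of Gul and Stacchetti [GS], whose proof was corrected by Yang [Y]. That theorem is about existence of equilibria for indivisible goods. Here the optimizer always exists, and the obstruction is dynamical.

Prescribing the iterates first and then fitting a function to them is a known way to build counterexamples for line search methods [M, JT]. Our slow example is in the spirit of Wächter and Biegler [WB], where Newton steps that are shortened to preserve positivity stall.

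## 2. Setup

### 2.1. Notations and Conventions

Components of vectors in $\mathbb R^N$ are written as superscripts, and points of the plane as $x=(x_1,x_2)$. Let $e_i$ be the standard basis, $\mathbf 1=\sum_i e_i$, and $Z=\mathbf 1^\perp$. Let $\Lambda$ be the probability simplex, $\delta_A$ the convex indicator function of $A$, and $\|\cdot\|$ the Euclidean norm.

The Laguerre cell $\operatorname{Lag}_i(\psi)$ consists of the $x\in X$ at which $j=i$ minimizes $c(x,y_j)+\psi^j$. We put
$$G^i(\psi)=\mu(\operatorname{Lag}_i(\psi)),\qquad \mathcal K^0=\{\psi:\min_iG^i(\psi)>0\}.$$

We call $(X,c,Y,\mu)$ *standard data* if the assumptions of [B, Section 2.1] hold: $c$ is $C^2$, twisted and satisfies Loeper's condition, $X$ is compact and $c$-convex, and $\mu$ has a Hölder density $\rho$ and satisfies a Poincaré–Wirtinger inequality. We use the following consequences; see [B, Section 3 and Lemma A.1] and [KMT, Theorems 4.1 and 5.1].

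- $G$ is Lipschitz and unchanged by adding multiples of $\mathbf 1$. Lowering $\psi^i$ cannot decrease $G^i$ or increase any other $G^j$.
- $\mathcal K^0$ is bounded modulo $\mathbf 1$. On it, $G$ is $C^1$ and $DG$ is negative definite on $Z$.

We speak of *planar data* if $X\subset\mathbb R^2$ is a rectangle, $\rho$ is smooth and strictly positive on $X$, and $c(x,y)=\frac R2|x-y|^2$ with $R>0$. A dilation reduces to $R=1$. The sites need not lie in $X$. Planar data are standard, and by [KMT, Theorem 1.3] we have on $\mathcal K^0$
$$A_{ij}:=\partial_jG^i=\frac1{R|y_i-y_j|}\int_{\operatorname{Lag}_i\cap\operatorname{Lag}_j}\rho\,d\mathcal H^1\quad(i\ne j),\qquad\partial_iG^i=-\sum_{j\neq i}A_{ij}.\tag{2.1}$$

**Definition 2.1.** A *fee* is a proper closed convex function $F$ with $\operatorname{dom}F\subset\Lambda$. It is *regular* if $F^*\in C^2(\mathbb R^N)$ and $\inf_{i,\psi}\partial_iF^*(\psi)>0$. A regular fee has the *substitutes property* if $\partial_i\partial_jF^*\le0$ everywhere for all $i\ne j$.

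Since $\nabla F^*$ takes values in $\Lambda$, the rows of $D^2F^*$ sum to zero. The substitutes property is therefore the same as diagonal dominance. The splitting fees of [B, Theorem 2.7] are regular and have this property [B, Section 5]. The same holds for $\delta_{\{\nu\}}$ when $\nu\in\Lambda$ has positive entries, which is the classical transport problem.

**Definition 2.2.** Let $m\ge0$ and $\nu\in(0,1)^m$, with $\theta=1-\sum_k\nu^k>0$. The fee
$$\tilde F(\lambda,\lambda')=\theta F(\lambda/\theta)+\delta_{\{\nu\}}(\lambda')$$
on $\mathbb R^{N+m}$ is an *extension of $F$ by $m$ warehouses*.

Thus an extension adds warehouses with prescribed loads and renormalizes the total mass. Its conjugate is $\theta F^*(\psi)+\langle\nu,\psi'\rangle$, so extensions preserve both regularity and the substitutes property.

We write $r=\nabla\Phi=G-\nabla F^*\in Z$ for the residual, and measure the error by
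$$E=\tfrac12\|r\|_1=\sum_i\max(r^i,0)\le1.\tag{2.2}$$

### 2.2. Statement of Main Results

We first recall the algorithm of [B]. Given a tolerance $\varepsilon$, one iteration from $\psi_k$ has three steps.

1. **Shuffling.** Cycle through the indices until every cell has mass greater than $\varepsilon$. Whenever the current index has $G^i\le\varepsilon$, lower $\psi^i$ to any value for which $G^i\in[2\varepsilon,3\varepsilon]$. Call the result $\hat\psi_k$.
2. **Direction.** Solve $D^2\Phi(\hat\psi_k)\,d=-\nabla\Phi(\hat\psi_k)$.
3. **Line search.** Set $\psi_{k+1}=\hat\psi_k+td$ for the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$\min_iG^i(\psi_{k+1})\ge\frac\varepsilon2,\qquad\|\nabla\Phi(\psi_{k+1})\|_1\le\Big(1-\frac t2\Big)\|\nabla\Phi(\hat\psi_k)\|_1.\tag{2.3}$$

Iterates and directions are taken modulo $\mathbf 1$. A *run* is any infinite sequence produced in this way, with any choices in Step 1. It *converges* if $\nabla\Phi(\psi_k)\to0$.

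We call $\varepsilon>0$ *admissible* if $3\varepsilon<\inf_{i,\psi}\partial_iF^*(\psi)$. Step 1 then terminates by [B, Proposition 3.1]. The input parameter of [B, Algorithm 2] is our $2\varepsilon$, and the factor $3$ in our definition is the one required by [B, Proposition 3.2].

Our main theorem characterizes the fees for which the algorithm is reliable. Part (a) is essentially [B, Proposition 4.1].

**Theorem 2.3.** *Let $F$ be a regular fee.*

*(a) If $F$ has the substitutes property, then for every extension of $F$, all standard data and every admissible tolerance, every run converges linearly.*

*(b) Otherwise, $F$ has an extension by two warehouses with the following property. For every admissible tolerance there are planar data and a nonempty open set of initial vectors from which every run satisfies*
$$\|\nabla\Phi(\psi_k)\|_1\ge\tfrac14\qquad\text{for all }k.$$

The extension in part (b) cannot be omitted.

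**Proposition 2.4.** *There is a regular fee on three warehouses, without the substitutes property, for which every run converges for all standard data and every admissible tolerance.*

**Example 2.5.** For $t\geq0$, consider an entropy with a penalty for imbalance between two warehouses:
$$F(\lambda)=\sum_{i=1}^3(\lambda^i-\tfrac16)\log(\lambda^i-\tfrac16)+\frac t2(\lambda^1-\lambda^3)^2\quad\text{on }\Lambda\cap[\tfrac16,1]^3.$$
This fee is regular. Its Hessian on $Z$ is the form $\sum_i q_i(v^i)^2$, where $q_2=(\lambda^2-\frac16)^{-1}-t$ and $q_1,q_3>0$. Inverting it shows that $\partial_i\partial_jF^*$ has the sign of $-q_k$ when $\{i,j,k\}=\{1,2,3\}$. Since $\lambda^2-\frac16$ ranges over $(0,\frac12)$, part (a) applies for $t\le2$ and part (b) for $t>2$.

Our second theorem shows that changing the norm is not an available remedy.

**Theorem 2.6.** *Let $N\ge3$, and let $\mathcal N$ be a norm on $Z$ that is not a multiple of $\|\cdot\|_1$. Use $\mathcal N$ in place of $\|\cdot\|_1$ in (2.3). Then there are a regular fee $\delta_{\{\nu\}}$, planar data, an admissible tolerance and a nonempty open set of initial vectors from which every run enters an orbit of period two and does not converge.*

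For the rate we use one explicit problem. Let $\mu$ be Lebesgue measure on $[0,1]^2$, let $c=\frac12|x-y|^2$, and put
$$y_i=\Big(\frac{2i-3}{20},0\Big)\quad(i=1,2,3),\qquad F_0(\lambda)=\frac1{60}\Big\|\lambda-\frac{(1,7,2)}{10}\Big\|^2+\delta_\Lambda(\lambda).$$
The regularization in the proof of [B, Theorem 2.8], whose smoothing step is unnecessary here, gives the regular splitting fees
$$F_{\eta,h}(\lambda)=F_0(\lambda)-\eta\sum_i\sqrt{(\lambda^i-h)(1-\lambda^i)}\quad\text{on }\Lambda\cap[h,1]^3,\qquad0<h<\eta.$$

**Theorem 2.7.** *There is $\eta_0>0$ such that the following hold for these data and the fee $F_{\eta,h}$, whenever $0<h<\eta\le\eta_0$ and $\varepsilon$ is admissible.*

*(a) Every run from $\psi_0=0$ has $\|\nabla\Phi(\psi_k)\|_1\ge1$ for all $k\le1/(420\varepsilon)$. This remains true if Step 3 is replaced by any choice of $t\ge0$ with $\psi_{k+1}\in\mathcal K^0$. Moreover, $1/(420\varepsilon)>1/(140\xi)$, where $\xi$ is the distance between the optimal loads for $F_{\eta,h}$ and $F_0$.*

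*(b) Every run of the original algorithm satisfies $\|\nabla\Phi(\psi_k)\|_1\le2(1-c_0\varepsilon)^k$, where $c_0>0$ depends only on $\eta$ and $h$.*

*(c) If shuffling is omitted, there is a nonempty open subset of $\mathcal K^0$ from which $\|\nabla\Phi(\psi_k)\|_1\ge1$ for all $k$, under any step size rule as in (a).*

### 2.3. Outline of Paper

Section 3 proves the two convergence statements, Theorem 2.3(a) and Proposition 2.4. Section 4 proves Theorem 2.6 and introduces the oscillation used later. Section 5 proves Theorem 2.3(b), and Section 6 proves Theorem 2.7.

## 3. Convergence of the Algorithm

In this section we treat the cases in which the algorithm succeeds. We start with the usual step size bound, which does not need the substitutes property.

**Lemma 3.1.** *For a regular fee, standard data and an admissible tolerance, the steps accepted in Step 3 are bounded below by some $t_0>0$.*

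*Proof.* The set $K=\{\min_iG^i\ge\varepsilon/2\}$ is compact modulo $\mathbf 1$. On it, $D^2\Phi$ is uniformly continuous, and $D^2\Phi\le-\kappa$ on $Z$ for some $\kappa>0$. Taking $d\in Z$, we get $\|d\|\le\|r\|/\kappa\le2/\kappa$.

If $L$ is the Lipschitz constant of $G$, then $\hat\psi_k+td\in K$ for $0\le t\le\kappa\varepsilon/(4L)$. For these $t$, Taylor's formula gives
$$\|\nabla\Phi(\hat\psi_k+td)-(1-t)r\|_1\le o(t)\,\|r\|_1,$$
where the $o(t)$ depends only on $N$, $\kappa$ and the modulus of continuity of $D^2\Phi$. Hence all sufficiently small $t$ satisfy (2.3). ∎

*Proof of Theorem 2.3(a).* Extensions preserve the hypotheses, so it suffices to treat $F$. When a shuffle lowers $\psi^i$, no $G^j$ with $j\ne i$ increases and no $\partial_jF^*$ with $j\ne i$ decreases. Thus no $r^j$ with $j\ne i$ increases. Also $r^i<0$ throughout, since $G^i\le3\varepsilon<\partial_iF^*$. By (2.2), shuffling does not increase $E$. Lemma 3.1 now gives $E(\psi_{k+1})\le(1-t_0/2)E(\psi_k)$. ∎

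Next we show that a small, localized violation can be absorbed by correcting $E$.

*Proof of Proposition 2.4.* Put $p=\psi^1-\psi^2$ and $q=\psi^3-\psi^2$. For $\beta\in(0,\frac12]$ define
$$f(p,q)=\frac{\sqrt{1+p^2}+\sqrt{1+q^2}}{20}-\alpha J(p,q),\qquad J=\int_0^p\!\!\int_0^q(s^2+t^2-\beta)e^{-s^2-t^2}\,dt\,ds.$$
The gradient of $J$ is bounded, and $|J_{pp}|+|J_{pq}|\le Ce^{-p^2/2}$. We can therefore fix $\alpha>0$, independent of $\beta$, such that
$$|f_p|\le\tfrac1{12},\qquad f_{pp}-|f_{pq}|\ge\tfrac1{40}(1+p^2)^{-3/2}.$$
The same bounds hold with $p$ and $q$ exchanged. So $\frac13\sum_i\psi^i+f$ is convex, and its partial derivatives sum to $1$ and are at least $\frac16$. It is the conjugate $F^*$ of a regular fee.

The Hessian $B=D^2F^*$ satisfies
$$B_{12}=-f_{pp}-f_{pq}<0,\qquad B_{23}=-f_{qq}-f_{pq}<0,\qquad B_{13}=\alpha(\beta-p^2-q^2)e^{-p^2-q^2}.$$
In particular, the substitutes property fails at the origin.

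Let $K_1,K_2$ be the closed discs of radii $1,2$ about the origin of the $(p,q)$ plane. There is $\kappa>0$, independent of $\beta$, such that $B_{13}\le-\kappa$ on $K_2\setminus K_1$, and such that on $K_2$ we have $B_{12},B_{23}\le-\kappa$ and $B|_Z\ge\kappa$. Fix a smooth function $W\le0$, supported in $K_2$ and equal to $p+q-3$ on $K_1$. Let $C$ be its Lipschitz constant in $\psi$, and set
$$\omega=\frac\kappa{8C},\qquad\beta=\min\Big(\frac12,\frac\omega\alpha\Big),\qquad V=E+\omega W.$$

Suppose a shuffle lowers $\psi^i$ at unit speed. Since $r^i<0$, the set $\{j:r^j>0\}$ is nonempty and excludes $i$. At almost every time,
$$\dot E\le\sum_{j:\,r^j>0}B_{ij}.$$
In $K_1$ with $i\in\{1,3\}$, this gives $\dot E\le\alpha\beta$, while $\dot W=-1$. In all other cases within $K_2$, we have $\dot E\le-\kappa$ and $\dot W\le C$. Outside $K_2$, we have $\dot E\le0=\dot W$. Hence shuffling never increases $V$.

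A Newton step of size $t$ lowers $E$ by at least $tE(\hat\psi_k)/2$. If it starts outside $K_2$, it cannot increase $W$. If it starts in $K_2$, then $\|d\|\le2E(\hat\psi_k)/\kappa$, so it increases $\omega W$ by at most $tE(\hat\psi_k)/4$.

By Lemma 3.1, each iteration therefore lowers $V$ by at least $t_0E(\hat\psi_k)/4$. Since $V$ is bounded below, $E(\psi_{k+1})\le E(\hat\psi_k)\to0$. ∎

## 4. The Norm in the Line Search

In this section we prove Theorem 2.6. The following lemma finds a transfer of mass between two underfilled cells that increases the norm.

**Lemma 4.1.** *Let $\mathcal N$ be as in Theorem 2.6. There are $g\in Z$ with no zero coordinate, indices $i\ne j$ with $g^i,g^j>0$, and $\kappa>0$ such that*
$$\mathcal N\big(sg+t(e_j-e_i)\big)\ge\mathcal N(sg)+\kappa t\qquad\text{for all }s,t>0.$$

*Proof.* Almost every $g\in Z$ has no zero coordinate and is a point of differentiability of $\mathcal N$. Let $v$ be the gradient at such a point. Suppose that $v^i\ne v^j$ for two coordinates at which $g$ has the same sign. After replacing $g$ by $-g$ and exchanging $i,j$ if necessary, we have $g^i,g^j>0$ and $v^j>v^i$. Convexity and homogeneity give the claim with $\kappa=v^j-v^i$.

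If this never happens, then almost everywhere $v=\alpha\operatorname{sgn}(g)$ modulo $\mathbf 1$ for a scalar $\alpha=\alpha(g)$. Euler's identity gives $\alpha=\mathcal N(g)/\|g\|_1$. So the locally Lipschitz function $\mathcal N/\|\cdot\|_1$ has zero derivative almost everywhere on $Z\setminus\{0\}$. This set is connected because $N\ge3$. The quotient is therefore constant, a contradiction. ∎

*Proof of Theorem 2.6.* Label the warehouses so that $i=1$, $j=2$, and the positive coordinates of $g$ come first. Then $S_k=g^1+\dots+g^k>0$ for $1\le k<N$. Scale $g$ so that $\|g\|_1\le1/(10N)$, and put
$$\varepsilon=\frac{g^1}3,\qquad\nu^1=\frac{15}4\varepsilon,\qquad\nu^2=\dots=\nu^N=\frac{1-\nu^1}{N-1},\qquad m_k=\nu^1+\dots+\nu^k.$$
The tolerance $\varepsilon$ is admissible for $\delta_{\{\nu\}}$. Choose $\beta\in(1,2)$ close to $1$, and then a small power of two $\tau$, so that
$$\mathcal N(g)<(1-\tfrac\tau2)\beta\mathcal N(g),\qquad\beta\mathcal N(g)<(1-\tfrac\tau2)\big(\mathcal N(g)+\kappa\varepsilon\big).\tag{4.1}$$

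The intervals $[m_k-S_k,m_k+\beta S_k]$, $1\le k<N$, are disjoint and lie in $(0,1)$. Take a smooth increasing diffeomorphism $Q:[0,1]\to[\frac32,2N-\frac12]$ with
$$Q(m)=\begin{cases}2k+1-\left(\dfrac{m_k-m}{S_k}\right)^{1/\tau}&\text{near }m_k-S_k,\\[8pt]2k+\left(\dfrac{m-m_k}{\beta S_k}\right)^{1/\tau}&\text{near }m_k+\beta S_k.\end{cases}$$
For $k=1$ we require the first formula near the whole interval $[\frac34\varepsilon,3\varepsilon]$. Such a $Q$ exists because the prescribed pieces have positive derivatives and their values are in increasing order.

Let $X=[\frac32,2N-\frac12]\times[0,1]$, $\rho(x)=(Q^{-1})'(x_1)$, $y_k=(k,0)$ and $R=1$. Cells $k$ and $k+1$ are separated by the vertical line at
$$u_k=k+\tfrac12+\psi^{k+1}-\psi^k.$$
On $\mathcal K^0$ we have $r^1+\dots+r^k=Q^{-1}(u_k)-m_k$. The Newton direction is therefore $\Delta u_k=(m_k-m)Q'(m)$, where $m=Q^{-1}(u_k)$. On the two prescribed pieces this equals
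$$\frac{2k+1-u_k}\tau\qquad\text{and}\qquad\frac{2k-u_k}\tau,\tag{4.2}$$
respectively.

Let $P$ be the state with $u_k=2k$ for all $k$, and $P'$ the state with $u_k=2k+1$. At $P$ we have $G=\nu-g$. Thus $G^1=\frac34\varepsilon$, and only cell 1 is shuffled. Afterwards $\nu-G=g+s(e_2-e_1)$ with $s\ge\frac54\varepsilon$, so the norm of the residual is at least $\mathcal N(g)+\kappa\varepsilon$.

By (4.2), a step $t\ge2\tau$ gives $u_{N-1}\ge2N$ and empties cell $N$. The step $\tau$ lands exactly at $P'$. There $G=\nu+\beta g$ and all masses exceed $\varepsilon$, so the step is accepted by (4.1).

Nothing is shuffled at $P'$. A step $t\ge2\tau$ gives $u_1\le1$ and empties cell 1. The step $\tau$ returns to $P$, and is accepted by (4.1).

Finally, (4.1) is strict and (4.2) holds on neighborhoods. So the first iteration from any state sufficiently close to $P$ also ends exactly at $P'$. ∎

## 5. Necessity of the Substitutes Property

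In this section we prove Theorem 2.3(b). We construct the data first, and then analyze the shuffles and the Newton steps separately.

*The extension.* Let $F$ be regular without the substitutes property. Then $N\ge3$, since for $N\le2$ the property follows from convexity and the zero row sums. Put
$$\theta=\tfrac14,\qquad\lambda(\psi)=\theta\nabla F^*(\psi),\qquad\lambda_0=\inf_{i,\psi}\lambda^i(\psi)\in(0,\theta/3].$$
Relabel so that $\partial_1\partial_NF^*(\phi)>0$ at some $\phi$. The order in which Step 1 visits the indices will play no role. For a small $s>0$, the point $\phi'=\phi-se_1$ satisfies
$$\gamma:=\lambda^N(\phi)-\lambda^N(\phi')\in(0,\theta/3].$$

Add warehouses $a$ (above) and $b$ (below), with prescribed loads
$$\nu^b=\nu:=\frac{\lambda_0}{4N},\qquad\nu^a=1-\theta-\nu.$$
Fix any tolerance $\varepsilon\le\nu/2$. This includes every admissible tolerance, and gives $4N\varepsilon\le\lambda_0/2\le\theta/6$.

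*The original sites.* Let $T=N^2$ and $X=[-T-2,T+2]^2$. Put $y_1=(0,-1)$, and $y_j=(j,0)$ for $2\le j\le N$. Define two windows in $X$ by
$$W_-=\{-T<x_2<-\tfrac12\},\qquad W_+=\{\tfrac12<x_2<T\}.$$
Each of the following points has exactly two nearest sites:

- $(j,-\frac{j^2+1}2)\in W_-$, with nearest sites $y_1,y_j$, for $2\le j\le N$;
- $(\frac14,1)\in W_+$, with nearest sites $y_1,y_2$;
- $(j+\frac12,1)\in W_+$, with nearest sites $y_j,y_{j+1}$, for $2\le j<N$.

In each window these pairs form a spanning tree on $\{1,\dots,N\}$. Center a small closed disc $D^\pm_{ij}\subset W_\pm$ at each listed point, on which $y_i$ and $y_j$ are strictly nearer than the other sites. Also choose closed discs $D_i^\pm\subset W_\pm$ on which $y_i$ is the unique nearest site.

Let $c=\frac R2|x-y|^2$, and let $V_i(\psi)$ denote the Laguerre cells of these $N$ sites alone. Put $\mathcal B=\{\psi\in\mathbb R^N:\|\psi-\phi\|_\infty\le3s\}$. Fix $R$ so large that the following holds for all $\psi\in\mathcal B$.

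**(D)** The disc $D_i^\pm$ meets only $V_i(\psi)$. The disc $D^\pm_{ij}$ meets only $V_i(\psi)$ and $V_j(\psi)$, and their interface passes within half a radius of its center.

Fix $\eta\in(0,s/10)$ such that $|\lambda^N(\psi)-\lambda^N(\psi')|\le\gamma/16$ whenever $\psi'\in\{\phi,\phi'\}$ and $\|\psi-\psi'\|_\infty\le2\eta$. By (D), there are small discs $C_1\subset D^+_{12}$ and $C_j\subset D^-_{1j}$, $2\le j\le N$, such that
$$\begin{aligned}|c(x,y_1)+\phi'^1-c(x,y_2)-\phi'^2|&<\eta/2&&\text{on }C_1,\\|c(x,y_j)+\phi^j-c(x,y_1)-\phi^1|&<\eta/2&&\text{on }C_j.\end{aligned}\tag{5.1}$$

*The density.* Let $\sigma$ be a sum of smooth nonnegative bumps with the following supports and masses. The mass $w$ is specified below.

| Support | $D_1^+$ | $D_j^+,\ 1<j<N$ | $D_N^+$ | $D_1^-$ | $D_j^-,\ j\ge2$ | each of $C_1,\dots,C_N$ |
|---|---|---|---|---|---|---|
| Mass | $\frac34\varepsilon$ | $2\varepsilon$ | $w$ | $2\varepsilon$ | $\frac34\varepsilon$ | $3\varepsilon$ |

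Put $\omega=\min(\varepsilon/8,\gamma/16)$. Let $S_\pm$ be $\omega$ plus the total mass of the bumps in $W_\pm$, not counting $w$. Then $S_\pm\le4N\varepsilon\le\lambda_0/2$. With $\bar\lambda=\frac12(\lambda^N(\phi)+\lambda^N(\phi'))$, define
$$m_1=\tfrac34\nu,\qquad m_2=m_1+S_-,\qquad E_0=\nu+\theta-m_2,$$
$$w=\bar\lambda+E_0-\tfrac\theta2,\qquad m_3=\nu+\tfrac\theta2,\qquad m_4=m_3+w+S_+.$$
We have $\theta-\lambda_0/2\le E_0\le\theta+\nu/4$, as well as $\lambda_0\le\bar\lambda\le\theta$ and $m_4=\nu+E_0+\bar\lambda+S_+$. It follows that
$$\begin{gathered}E_0\ge\tfrac56\theta,\qquad w\ge\bar\lambda+\gamma,\qquad\varepsilon<m_1<m_2<m_3<m_4<\tfrac34,\\m_1<\nu<m_3,\qquad m_2<\nu+\theta<m_4.\end{gathered}\tag{5.2}$$

The band will have its edges near the heights
$$(\ell_1,\ell_2,\ell_3,\ell_4)=(-T-1,\,-\tfrac14,\,\tfrac14,\,T+1).$$
Let $I_k=[\ell_k-\frac18,\ell_k+\frac18]$. Let $k\mapsto k'$ exchange $1$ with $3$ and $2$ with $4$. Set $m_1^*=m_3^*=\nu$ and $m_2^*=m_4^*=\nu+\theta$.

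For a small power of two $\tau$, choose a smooth positive function $p$ on $[-T-2,T+2]$ with
$$p(z)=\tau\,\frac{m_k^*-m_k}{\ell_{k'}-z}\quad\text{on }I_k,\qquad p(z)=\frac\omega{2T}\quad\text{for }\tfrac12\le|z|\le T.\tag{5.3}$$
We also require that its integrals over the five intervals cut out by the $\ell_k$ are, in order,
$$m_1,\quad\omega,\quad m_3-m_2,\quad\omega,\quad1-m_4.$$
Such a function exists. The values in (5.3) are positive by (5.2), and for small $\tau$ they use less than the required mass in each interval. Each interval also contains a subinterval on which $p$ is free.

Now put
$$\rho(x)=\sigma(x)+\frac{p(x_2)}{2T+4}.$$
This is a smooth positive probability density, and $\mu\{x_2\le\ell_k\}=m_k$.

*The added sites.* Let $y_a=(0,H)$ and $y_b=(0,-H)$. We describe $\Psi\in\mathbb R^{N+2}$ by its first $N$ coordinates $\psi$ and two heights $z_a,z_b$, defined by
$$\Psi^a=RHz_a-\tfrac R2H^2,\qquad\Psi^b=-RHz_b-\tfrac R2H^2.$$
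For $\psi\in\mathcal B$, we call $\Psi$ *low* if $(z_b,z_a)\in I_1\times I_2$, and *high* if $(z_b,z_a)\in I_3\times I_4$.

In the rest of the section, $\tau$ is sufficiently small and $H$ is sufficiently large depending on $\tau$. The constants in $O(\cdot)$ are independent of $\tau$, $H$ and $\Psi$. A quantity that tends to zero uniformly as $H\to\infty$, for fixed $\tau$, may therefore be absorbed into $O(\tau)$.

Our first lemma says that the original cells approximately fill the band between $z_b$ and $z_a$.

**Lemma 5.1.** *Let $\Psi$ be low, with $k=1$ and $W=W_-$, or high, with $k=3$ and $W=W_+$. The cells of $a$ and $b$ are disjoint from each other and from $W$, and*
$$G^b=m_k+O(\tau),\qquad G^a=1-m_{k+1}+O(\tau),$$
$$0\le G^i-\int_{V_i(\psi)\cap W}\sigma\le\omega+O(\tau)\qquad(i\le N).$$
*For $v\in\{a,b\}$, the sum $A_v=\sum_{i\le N}A_{vi}$ satisfies $RHA_v=p(z_v)(1+O(\tau))$.*

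*Proof.* Subtract $\frac R2|x|^2$ from each competing function $c(x,y_i)+\Psi^i$. For $a$ and $b$ the results are
$$RH(z_a-x_2)\qquad\text{and}\qquad RH(x_2-z_b).\tag{5.4}$$
The minimum $u_\psi(x)$ of the other $N$ functions is bounded and Lipschitz on $X$, uniformly for bounded $\psi$.

The lower boundary of cell $a$ is therefore the curve $x_2=z_a-u_\psi(x)/(RH)$. For large $H$ it is a graph over $x_1$. As $H\to\infty$ it tends uniformly to the line $x_2=z_a$, with slope tending to zero. The same holds for $b$ and $z_b$. This gives the disjointness statements. It also gives the masses, because $\int_{I_j}p=O(\tau)$ for each $j$.

In particular $\Psi\in\mathcal K^0$. Since $|y_v-y_i|/H\to1$, formula (2.1) shows that $RHA_v\to p(z_v)$ uniformly. ∎

The iterates will alternate between the sets
$$U_+=\{\Psi\text{ high}:\|\psi-\phi\|_\infty\le\eta\},\qquad U_-=\{\Psi\text{ low}:\|\psi-\phi'\|_\infty\le2\eta\}.$$
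We next describe every possible outcome of shuffling on them.

**Lemma 5.2.** *All cells have mass greater than $\varepsilon/2$ on $U_+\cup U_-$. Moreover:*

*(i) On $U_+$ we have $E_0-\gamma\le E\le E_0-\gamma/3$. Every output of shuffling from $U_+$ is high and satisfies $\|\psi-\phi'\|_\infty\le\frac32\eta$ and $E\ge E_0+\gamma/3$.*

*(ii) On $U_-$ we have $E=E_0+O(\tau)$. Every output of shuffling from $U_-$ is low and satisfies $E=E_0+O(\tau)$ and $\|\psi-\phi-h\mathbf 1\|_\infty\le\eta/2$ for some $|h|\le2s$.*

*Proof.* By Lemma 5.1 and (5.2), cells $a$ and $b$ have mass greater than $\varepsilon$ in every low or high state. By (D), all other cells have mass at least $\frac34\varepsilon$. We will also use that $\omega+O(\tau)<\varepsilon/4$.

(i) In a high state, only cell 1 can have mass at most $\varepsilon$. Put
$$g=(\psi^1-\psi^2)-(\phi'^1-\phi'^2).$$
Initially $|g-s|\le2\eta$. As $\psi^1$ is lowered to the value at which $g=-\eta/2$, the vector $\psi$ stays in $\mathcal B$.

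While $g\ge\eta/2$, cell 1 misses $C_1$ by (5.1), and so $G^1<\varepsilon$. At $g=-\eta/2$ it contains $C_1$, and so $G^1\ge\frac{15}4\varepsilon$. By monotonicity, $G^1>3\varepsilon$ for all smaller $g$ as well. Hence there is exactly one update, and it ends with $|g|<\eta/2$. This gives $\|\psi-\phi'\|_\infty\le\frac32\eta$.

Both before and after the update, the positive entries of $r$ are $r^b=\theta/2+O(\tau)$ and $r^N=G^N-\lambda^N(\psi)$. Indeed, (5.2) gives $r^a<0<r^N$, and $G^i\le S_++O(\tau)<\lambda_0$ for $i<N$. Since $N\ge3$, cell $N$ never meets $C_1$. Thus $0\le G^N-w\le\omega+O(\tau)$, and the definition of $w$ gives
$$\big|E-\big(E_0+\bar\lambda-\lambda^N(\psi)\big)\big|\le\gamma/16+O(\tau).$$
The number $\bar\lambda-\lambda^N(\psi)$ is within $\gamma/16$ of $-\gamma/2$ before the update, and within $\gamma/16$ of $\gamma/2$ after it. This proves (i).

(ii) In a low state, cell 1 has mass at least $2\varepsilon$ and is not updated. For $j\ge2$ put
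$$g_j=(\psi^j-\psi^1)-(\phi^j-\phi^1).$$
Initially $|g_j-s|\le4\eta$. By (D), as long as $\psi\in\mathcal B$, the $\sigma$-mass of $V_j(\psi)\cap W_-$ depends only on $g_j$.

The argument of (i), applied to $C_j$, shows that each $j\ge2$ is updated and that its update ends with $|g_j|<\eta/2$. These updates stay in $\mathcal B$, since $|\psi^j-\phi^j|\le s+7\eta$ throughout. After its update, cell $j$ has $\sigma$-mass greater than $2\varepsilon-\varepsilon/4$. Later updates leave $g_j$ unchanged, so $j$ is not updated again. The claim about $\psi$ follows with $h=\psi^1-\phi^1$.

Finally, in every low state we have $r^b<0$ and $G^i\le S_-+O(\tau)<\lambda_0$ for $i\le N$. Therefore $E=r^a=E_0+O(\tau)$. ∎

We now show that a Newton step of size $\tau$ moves the band while leaving the original prices almost fixed.

**Lemma 5.3.** *Let $\Psi$ be low or high, and normalize the Newton direction by $\sum_{i\le N}d^i=0$. Then $\bar d=(d^1,\dots,d^N)$ is $O(1)$. If $v\in\{a,b\}$ and $z_v\in I_k$, the step $\tau d$ moves $z_v$ to $\ell_{k'}+O(\tau)$.*

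*Proof.* Put $\pi_v^i=A_{vi}/A_v$, so that $\pi_v$ is a probability vector. The added warehouses have prescribed loads, and $A_{ab}=0$. Their rows of the Newton system therefore read
$$d^v=\frac{r^v}{A_v}+\langle\pi_v,\bar d\rangle.\tag{5.5}$$
Substitute this into the first $N$ rows, multiply row $i$ by $d^i$, and sum. The result is
$$\begin{aligned}\sum_{i<j\le N}A_{ij}(d^i-d^j)^2&+\theta\langle D^2F^*(\psi)\bar d,\bar d\rangle+\sum_{v\in\{a,b\}}A_v\Big(\sum_{i\le N}\pi_v^i(d^i)^2-\langle\pi_v,\bar d\rangle^2\Big)\\&=\sum_{i\le N}\big(r^i+r^a\pi_a^i+r^b\pi_b^i\big)d^i.\end{aligned}$$
The right side is at most $2\|\bar d\|$, and all three terms on the left are nonnegative.

By (D), (2.1) and (5.3), the $A_{ij}$ along the spanning tree of the current window are bounded below independently of $\tau$ and $H$. The first term is thus at least a fixed positive multiple of $\|\bar d\|^2$. Hence $\bar d=O(1)$.

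The step $\tau d$ changes $z_a$ by $\tau d^a/(RH)$ and $z_b$ by $-\tau d^b/(RH)$. By Lemma 5.1, $r^a$ and $-r^b$ each equal $m_k^*-m_k+O(\tau)$, where $I_k$ contains the corresponding height. By (5.5), Lemma 5.1 and (5.3), the change in $z_v$ is
$$\frac{\tau\,(m_k^*-m_k+O(\tau))}{p(z_v)(1+O(\tau))}+O(\tau)=\ell_{k'}-z_v+O(\tau).\qquad∎$$

*Proof of Theorem 2.3(b).* Start in $U_+$ or $U_-$, and take any output of shuffling. We claim that the line search selects $t=\tau$.

Let $2\tau\le t\le1$. From a low state, Lemma 5.3 shows that the step gives $z_a\ge2T+2-O(\tau)>T+3$, while the first $N$ prices remain bounded. By (5.4), cell $a$ is then empty. From a high state, the step gives $z_b<-T-3$ and empties cell $b$. All these steps are rejected.

By Lemmas 5.2 and 5.3, the step $\tau$ takes a shuffled point of $U_+$ into $U_-$. It takes a shuffled point of $U_-$ into $U_+$ after subtracting $h\mathbf 1$, which changes the heights by only $O(1/H)$. In both cases all masses exceed $\varepsilon/2$, and the step lowers $E$ by at least $\gamma/3-O(\tau)$. For small $\tau$ this exceeds $\tau/2\ge\tau E/2$, so (2.3) holds.

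Every run from $U_+$ therefore alternates between $U_+$ and $U_-$. On both sets,
$$\|\nabla\Phi\|_1=2E\ge2(E_0-\gamma)\ge\theta=\tfrac14.$$
Since $U_+$ has nonempty interior, the proof is complete. ∎

**Remark 5.4.** The computed loads also fail to approach the optimum: at every iterate, one of the added warehouses exceeds its prescribed load by more than $1/9$. If $F$ is strictly convex and $D^2F^*$ is locally Lipschitz, as in Example 2.5, the construction satisfies every hypothesis of [B, Proposition 4.1] except diagonal dominance.

## 6. Sharpness of the Rate

In this section we prove Theorem 2.7. The Newton direction keeps shrinking the first cell, and each shuffle restores only $O(\varepsilon)$ of its mass.

*Proof of Theorem 2.7.* Use the coordinates
$$u_1=10(\psi^2-\psi^1),\qquad u_2=0.1+10(\psi^3-\psi^2).$$
If $0\le u_1\le u_2\le1$, then $G=(u_1,\,u_2-u_1,\,1-u_2)$. If $u_1\le0$, then $G^1=0$. A Lagrange multiplier computation gives
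$$\nabla F_0^*=(0.2-2u_1-u_2,\ \ 0.8+u_1-u_2,\ \ u_1+2u_2)$$
whenever these three entries are nonnegative. At $u=(-0.08,0.36)$ we find $G=\nabla F_0^*=(0,0.36,0.64)$. This is therefore the optimal load for $F_0$.

Let $\Omega=[0,0.01]\times[0.1,0.15]$. On $\Omega$, the entries of $\nabla F_0^*$ are at least $0.03$, and the residual for $F_0$ has
$$r^1=3u_1+u_2-0.2,\qquad r^3=1-u_1-3u_2\ge0.54.$$
These two affine functions vanish together at $(-0.05,0.35)$. So on $\Omega\cap\mathcal K^0$, the Newton direction for $F_0$ is
$$(\Delta u_1,\Delta u_2)=(-0.05-u_1,\ 0.35-u_2)\in[-0.06,-0.05]\times[0.2,0.25].$$

As $\eta\to0$, the fees $F_{\eta,h}$ converge to $F_0$ in $C^2$ on compact subsets of the relative interior of $\Lambda$, uniformly in $h$. Since $F_0$ is strongly convex, the implicit function theorem shows that the gradients and Hessians of the conjugates converge uniformly on $\Omega$. We can thus choose $\eta_0\le0.01$ so that, for $F_{\eta,h}$, we have $r^3\ge\frac12$ on $\Omega$ and
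$$\Delta u_1\le-0.04,\qquad0\le\Delta u_2\le0.28\qquad\text{on }\Omega\cap\mathcal K^0.\tag{6.1}$$
In particular, $\|\nabla\Phi\|_1\ge1$ on $\Omega$. Admissibility means $3\varepsilon<h$, so $3\varepsilon<0.01$.

(a) The initial vector has $u=(0,0.1)$. Suppose an iterate lies in $\Omega$ and has $u_1\le3\varepsilon$. Only cell 1 can be shuffled, which leaves $u_2$ unchanged and gives $0<u_1\le3\varepsilon$. The Newton step must keep $u_1$ positive. By (6.1), it does not increase $u_1$, and it increases $u_2$ by an amount in $[0,21\varepsilon]$.

By induction, $\psi_k\in\Omega$ as long as $21k\varepsilon\le0.05$, that is, for $k\le1/(420\varepsilon)$. The first optimal load is $0$ for $F_0$ and at least $h$ for $F_{\eta,h}$. Hence $\xi\ge h>3\varepsilon$, which gives the last claim of (a).

(b) Here $DG$ is constant on $\mathcal K^0$, and $D^2F_{\eta,h}^*$ is uniformly continuous there. In the proof of Lemma 3.1, both $\kappa$ and the modulus of continuity can therefore be chosen independently of $\varepsilon$. This gives $t_0\ge2c_0\varepsilon$ for some $c_0=c_0(\eta,h)>0$. The fee has the substitutes property, so the proof of Theorem 2.3(a) gives the stated bound.

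(c) Start with $0<u_1<0.005$ and $0.1<u_2<0.11$. Without shuffling, $u_1$ does not increase while the iterates are in $\Omega$, and it stays positive. By (6.1), the total increase of $u_2$ is at most $7\times0.005=0.035$. By induction, the iterates never leave $\Omega$. ∎
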